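# INFINITE-HORIZON PONTRYAGIN PRINCIPLES WITH NONNEGATIVE JACOBIANS: A SHARP CONDITION OF BRJUNO TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blot obtained Pontryagin principles for infinite-horizon problems governed by a difference inequation when the state Jacobians along the optimal process are nonnegative with a positive diagonal. We determine how far the condition on the diagonal can be weakened. Fix the zero patterns of the nonnegative Jacobians, an order $r>1$ for the Taylor remainders, and a bound at each date for the data and for the inverses of the nonzero entries. Under the usual differentiability and convexity assumptions, the principle holds for every problem of this class if and only if certain explicit series of Brjuno type converge. With one state variable, uniform bounds, and a derivative which vanishes exactly at the dates $s_0<s_1<\cdots$, the criterion is $\sum_j r^{-j}s_j<\infty$. The counterexamples are concave, and increasing in the state. For Jacobians of arbitrary sign and Hölder differentials we prove a sufficient condition of the same form, which is sharp in dimension one. We also construct an autonomous undiscounted polynomial problem, governed by a difference equation, with a bounded optimal process and no nonzero multiplier.

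*2020 Mathematics Subject Classification.* 49K21, 93C55, 91B62.

*Key words and phrases.* Pontryagin principle, infinite horizon, difference inequation, nonnegative matrices, Brjuno condition.

## 1. Introduction

We study the existence of nonzero multipliers when $\sum_t f_t^0(x_t,u_t)$ is maximized, in the ordinary sense or in an overtaking sense, subject to $x_{t+1}=f_t(x_t,u_t)$ or to $x_{t+1}\le f_t(x_t,u_t)$ in $\mathbb R^n$. Let $(\hat x,\hat u)$ be an optimal process, and set

$$H_t(x,u,\lambda^0,p):=\lambda^0f_t^0(x,u)+\langle p,f_t(x,u)\rangle,\qquad A_t:=D_xf_t(\hat x_t,\hat u_t).$$

A *strong* principle asserts that $\hat u_t$ maximizes $H_t$, and a *weak* principle asserts the corresponding first-order condition. Each truncated problem has nonzero multipliers, but their limit may vanish as the horizon grows.

Blot and Chebbi [4] excluded this by assuming that the $A_t$ are invertible. Blot [3] gave two substitutes. One is a partial surjectivity condition. The other, for inequations, is a positivity condition: $A_t$ is nonnegative and has a positive diagonal. Later works [6, 7, 2] lighten the smoothness assumptions or pass to Banach spaces, and their reductions to the finite horizon still use a rank or positivity condition at each date. Bounded processes are treated by other methods in [5]. The normal principles of [1, 9] need no rank condition, but they assume that series of payoff gradients, transported by the Jacobians, converge along perturbed trajectories. In growth theory, McFadden [12] showed that supporting prices can fail to exist.

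In a production model $A_t$ is naturally nonnegative. The positivity of its diagonal, which says that every good contributes to its own production, is much less natural. We ask which zero patterns can replace it.

The answer uses a graph. Join the good $i$ at date $t$ to the good $k$ at date $t+1$ when $A_t^{ki}>0$. Call a vertex *young* when it cannot be reached from date 1. Let $\gamma(s,t)+1$ be the least number of paths of young vertices which together meet all the dates $s,\dots,t$; it is infinite if one of these dates has no young vertex. Let $K_t\ge2$ bound the nonzero entries of $A_t$, their inverses, the slope of the payoff in the state, and the constant in a Taylor remainder of order $r>1$ for $f_t(\cdot,\hat u_t)$. Under the usual differentiability and convexity assumptions, we prove that the principle with $(\lambda^0,p_1)\ne0$ holds for all the inequations having these patterns and bounds if and only if

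$$\sum_{t\ge s}r^{-\gamma(s,t)}\log K_t<\infty\qquad\text{for all }s\ge1.$$

Under the positivity condition of [3] every term is zero. The necessity concerns the whole class: a particular problem may have multipliers although a series diverges.

Two consequences illustrate the criterion. If the zero pattern is constant and $K_t$ grows at most exponentially, the condition on the diagonal can be deleted. If $n=1$, $r=2$ and $K_t$ is constant, the principle holds when $A_t$ vanishes exactly at the Fibonacci numbers, and it can fail when $A_t$ vanishes exactly at the powers of 2. Thus rare singular dates are worse than frequent ones.

Our method is to let the endpoint of the truncated problem move. A deficit in the young goods disappears at first order after finitely many dates, and leaves a deficit of order $r$, which is absorbed in the same way. The size of the deficit obeys a recursion $\rho_{j+1}\approx C_j\rho_j^r$. This recursion and its convergence criterion are classical in small divisor theory, where they give Brjuno's condition [8], proved sharp by Yoccoz [14]. We borrow this idea but use no theorem of that theory.

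Section 2 fixes the notation, and Section 3 contains the reduction to the finite horizon. Sections 4 and 5 prove the sufficiency and the necessity of the criterion. Section 6 treats Jacobians of arbitrary sign. Section 7 gives the autonomous example.

## 2. The settings

We order vectors and matrices entrywise, write covectors as rows, and set $\mathbf 1:=(1,\dots,1)\in\mathbb R^n$. Except in Section 6, $|\cdot|$ is the maximum norm on vectors and the dual norm on covectors.

For $t\in\mathbb N$ we are given an open set $X_t\subset\mathbb R^n$, a set $U_t\subset\mathbb R^m$, and functions $f_t^0:X_t\times U_t\to\mathbb R$ and $f_t:X_t\times U_t\to X_{t+1}$. A process, with $(x_t,u_t)\in X_t\times U_t$, is *admissible* when $x_0$ is a given point $\eta$ and it satisfies the equation (problems $\mathcal P$) or the inequation (problems $\mathcal Q$). We use the three criteria of [3] for an admissible process $(\hat x,\hat u)$.

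- **I:** Its payoff series converges, and has the greatest sum among the admissible processes whose series converge.
- **II:** $\liminf_{h}\sum_{t\le h}(f_t^0(\hat x_t,\hat u_t)-f_t^0(x_t,u_t))\ge0$ for every admissible $(x,u)$.
- **III:** The same holds with $\limsup$ in place of $\liminf$.

*Optimal* means optimal for at least one of these criteria. The next two conditions, required for all $t$, serve for the weak and the strong principles respectively.

- **(1):** $U_t$ is convex, $f_t^0$ and $f_t$ are differentiable at $(\hat x_t,\hat u_t)$, and $f_t$ is continuous near this point.
- **(2):** For each $u\in U_t$, the functions $f_t^0(\cdot,u)$ and $f_t(\cdot,u)$ are differentiable at $\hat x_t$, and the second is continuous near $\hat x_t$. If $x\in X_t$, $y\in X_{t+1}$ and $(a,y)\in\mathrm{co}\{(f_t^0(x,u),f_t(x,u)):u\in U_t\}$, then some $u\in U_t$ satisfies $f^0_t(x,u)\ge a$, together with $f_t(x,u)=y$ for $\mathcal P$, or $f_t(x,u)\ge y$ for $\mathcal Q$.

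For $\mathcal Q$, the last part of (2) follows from Michel's condition [13], as it is stated in [3], by taking $x_{t+1}=y$ there.

A *multiplier* is a family $(\lambda^0,(p_t)_{t\ge1})$, possibly zero, with the following properties.

- **(i):** $\lambda^0\ge0$.
- **(ii):** For $\mathcal Q$ only: $p_{t+1}\ge0$ and $\langle p_{t+1},f_t(\hat x_t,\hat u_t)-\hat x_{t+1}\rangle=0$ for $t\ge0$.
- **(iii):** $p_t=p_{t+1}A_t+\lambda^0D_xf_t^0(\hat x_t,\hat u_t)$ for $t\ge1$.
- **(iv):** For $t\ge0$ and $u\in U_t$, we have $\langle D_uH_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1}),u-\hat u_t\rangle\le0$ when working under (1), and $H_t(\hat x_t,u,\lambda^0,p_{t+1})\le H_t(\hat x_t,\hat u_t,\lambda^0,p_{t+1})$ when working under (2).

An *$h$-multiplier* is a list $(\lambda^0,p_1,\dots,p_h)$ which has these properties for $t<h$.

We fix $r>1$, numbers $K_t\ge2$, and a date $T\ge1$ at which nontriviality is required; in [3], $T=1$. Sections 4 and 6 each define vector subspaces $O_t$, $t\ge T$, such that

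- **(3):** $O_T=\mathbb R^n$ and $A_tO_t\subset O_{t+1}$.

Let $P_t$ be the orthogonal projector on $O_t$, let $Q_t:=I-P_t$, and let $\Phi(t,s):=A_{t-1}\cdots A_s$, with $\Phi(s,s)=I$. By (3), $Q_{t+1}A_t=Q_{t+1}A_tQ_t$. For $t\ge s\ge T$ we define

$$\tau(s):=\inf\{t'\ge s:Q_{t'}\Phi(t',s)=0\},\qquad \gamma(s,t):=\sup\{j\in\mathbb N:\tau^j(s)\le t\}.$$

Here $\tau^j$ is the $j$-th iterate and $\tau(\infty):=\infty$. With $r^{-\infty}:=0$, our *summability condition* is the following.

- **(4):** For all $s\ge T$, $\ \sum_{t\ge s}r^{-\gamma(s,t)}\log K_t<\infty$.

**Remark 2.1.** We have $Q_t\Phi(t,s)=0$ for all $t\ge\tau(s)$, and $\tau(s)=s$ exactly when $O_s=\mathbb R^n$. The function $\tau$ is nondecreasing, so it suffices to check (4) for large $s$. Condition (4) implies that $\tau$ is finite, since $\tau(s)=\infty$ gives $\gamma(s,\cdot)=0$.

## 3. Reduction to the finite horizon with a movable endpoint

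In this section $(\hat x,\hat u)$ is optimal and (1) or (2) holds. We use a classical multiplier rule (see [11]), whose short proof we recall.

**Lemma 3.1.** *Let $D\subset\mathbb R^d$ be convex with $0\in D$. Let $g=(g^0,\dots,g^k)$ and $e=(e^1,\dots,e^l)$ be defined near $0$ in $D$ and differentiable at $0$, with $e$ continuous. Suppose that $0$ locally maximizes $g^0$ on $\{z\in D:g^i(z)\ge0\ (i\ge1),\ e(z)=0\}$. Then there is $(\lambda,\mu)\neq0$ such that $\lambda\ge0$, $\lambda^ig^i(0)=0$ for $i\ge1$, and $(\lambda Dg(0)+\mu De(0))z\le0$ on $D$.*

*Proof.* Discard the inactive constraints. If the conclusion fails, then $0$ is interior to the convex set $\{(Dg(0)z-a,De(0)z):z\in D,\ a\ge0\}$. Hence there are a simplex $\Delta\subset\mathbb R^l$ with $0$ in its interior, a number $\delta>0$, and an affine map $\zeta:\Delta\to D$ such that $De(0)\zeta(w)=w$ and $Dg^i(0)\zeta(w)\ge\delta$ for all $i$. For small $\varepsilon>0$, the map $w\mapsto w-e(\varepsilon\zeta(w))/\varepsilon$ sends $\Delta$ into itself. At a Brouwer fixed point, $\varepsilon\zeta(w)$ is feasible and better than $0$, a contradiction. □

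An *exit* at date $h$ is a continuous map $\Psi$ from a neighborhood of $0$ in $\mathbb R^k_+$ into $X_h$, differentiable at $0$, with $\Psi(0)=\hat x_h$, such that for some constant $C$:

- **(5):** From each $x_h=\Psi(\theta)$ starts a sequence $(x_t,u_t)\in X_t\times U_t$, $t\ge h$, which obeys the dynamics and satisfies $\sum_{t\ge h}|f_t^0(x_t,u_t)-f_t^0(\hat x_t,\hat u_t)|\le C\sum_i\theta^i$.

The constant map is always an exit. It gives the fixed-endpoint reduction of [10, 4].

**Lemma 3.2.** *For every exit at date $h$ there is a nonzero $h$-multiplier such that*

- **(6):** $\langle p_h,\partial_i\Psi(0)\rangle\ge-C\lambda^0$ for $i=1,\dots,k$.

*Proof.* Consider the maximization of $\sum_{t<h}f_t^0(x_t,u_t)-C\sum_i\theta^i$ subject to the dynamics for $t<h$, with $x_0=\eta$ and $x_h=\Psi(\theta)$. Extend a feasible point by (5). The series of the differences between its payoffs and those of $(\hat x,\hat u)$ converges absolutely, so under each of the three criteria its sum is at most $0$. By (5), the restriction of $(\hat x,\hat u)$, with $\theta=0$, therefore solves this finite problem.

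Under (1), apply Lemma 3.1 with the variables $x_1,\dots,x_{h-1}$, $u_0,\dots,u_{h-1}$ and $\theta$, attaching $p_{t+1}$ to $f_t(x_t,u_t)-x_{t+1}$. We get (i) and (ii), and the three groups of variables give (iii), (iv) and (6).

Under (2), choose finite sets $V_t\subset U_t$ containing $\hat u_t$. Replace $u_t$ by a probability vector on $V_t$, and $f_t^0,f_t$ by their means. Near the reference point the mean of $f_t$ lies in $X_{t+1}$, so by (2) the reference point is still a local solution. Lemma 3.1 gives the conclusion with $V_t$ in place of $U_t$. The lists of norm one which satisfy this conclusion form a nonempty compact set, which decreases as the $V_t$ increase. These sets have a common point. □

**Lemma 3.3.** *Assume (3), that $\tau$ is finite, and the following two conditions.*

- **(7):** For each $t\ge T$ there is $C_t$ such that $|p_tP_t|\le C_t(\lambda^0+|p_T|)$ for all $h\ge t$ and all $h$-multipliers.
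- **(8):** For infinitely many $h$ there is a nonzero $h$-multiplier for which the equalities $\lambda^0=0$ and $p_hP_h=0$ imply $p_h=0$.

*Then there is a multiplier with $(\lambda^0,p_T)\ne0$.*

*Proof.* Take the $h$-multipliers of (8). If $(\lambda^0,p_T)=0$ for one of them, then (7) and (8) give $p_h=0$, and by (iii) the whole list vanishes. So we can normalize them by $\lambda^0+|p_T|=1$.

Fix $s\ge T$ and put $t=\tau(s)$. For $h\ge t$, iterating (iii) gives

$$p_s=p_t\Phi(t,s)+\lambda^0c_s=p_tP_t\Phi(t,s)+\lambda^0c_s,$$

where $c_s$ does not depend on $h$. By (7), $p_s$ is bounded independently of $h$. For $s<T$ the same follows from (iii). A diagonal subsequence converges to a multiplier with $\lambda^0+|p_T|=1$. □

If $O_h=\mathbb R^n$ for infinitely many $h$, the constant exits give (8). Otherwise we shall construct an exit at each date $h$ such that $O_t\ne\mathbb R^n$ for all $t\ge h$. For such an $h$, under (3) and (4), the dates $t_j:=\tau^j(h)$ are finite and strictly increasing. We set

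$$I_j:=\{t_j,\dots,t_{j+1}-1\},\qquad W_j:=\prod_{t=h}^{t_{j+1}-1}2nK_t,\qquad \rho_0:=\varepsilon,\qquad\rho_{j+1}:=W_{j+1}^6\rho_j^r.$$

**Lemma 3.4.** *There is $\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$ and all $j$,*

- **(9):** $\rho_{j+1}\le\rho_j/2$, $\quad\rho_j\le1/K_t$ for $t\in I_j$, $\quad$ and $\ \sum_i\sum_{t\in I_i}K_t\rho_i\le2W_0\varepsilon$.

*Proof.* Since $\gamma(h,t)=j$ on $I_j$ and $K_t\ge2$, condition (4) gives

$$\log M:=\sum_jr^{-j}\log W_j=\frac r{r-1}\sum_{t\ge h}r^{-\gamma(h,t)}\log(2nK_t)<\infty.$$

Thus $W_j\le M^{r^j}$ and $\rho_j\le(M^6\varepsilon)^{r^j}$. For $\varepsilon$ small enough and all $j$,

$$W_{j+1}^8\rho_j^{r-1}\le\big(M^{8r}(M^6\varepsilon)^{r-1}\big)^{r^j}\le1,$$

whence $\rho_{j+1}\le W_{j+1}^{-2}\rho_j$. As $W_j\ge4$, we get $\rho_{j+1}\le\rho_j/2$ and $W_j\rho_j\le2^{-j}W_0\varepsilon$. It remains to take $\varepsilon_0\le1/W_0$ and to note that $\sum_{t\in I_j}K_t\le W_j$. □

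## 4. Weak and strong principles with nonnegative Jacobians

Let $(G_t)_t$ be a sequence of $n\times n$ matrices with entries in $\{0,1\}$. We consider the following conditions, for all $t$.

- **(10):** $K_t^{-1}G_t\le A_t\le K_tG_t$.
- **(11):** When $|\xi|\le1/K_t$, we have $\hat x_t+\xi\in X_t$ and
$$|f_t(\hat x_t+\xi,\hat u_t)-f_t(\hat x_t,\hat u_t)-A_t\xi|\le K_t|\xi|^r,\qquad|f^0_t(\hat x_t+\xi,\hat u_t)-f^0_t(\hat x_t,\hat u_t)|\le K_t|\xi|.$$

Any problem of class $C^2$ with $A_t\ge0$ satisfies them with $r=2$ and suitable $G_t$, $K_t$.

Form the graph whose vertices are the pairs $(t,i)$ with $t\ge T$ and $1\le i\le n$, with an arc from $(t,i)$ to $(t+1,k)$ when $G_t^{ki}=1$. A vertex is *old* if it is reached by a path, possibly of length zero, which starts at date $T$. Otherwise it is *young*. Let $O_t$ be the coordinate subspace of the old vertices of date $t$. Successors of old vertices are old, so (3) holds.

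The date $\tau(s)$ is the first one that no path of young vertices starting at date $s$ reaches. Choosing longest paths one after another gives the description of $\gamma$ in the Introduction. In particular, (4) depends only on $(G_t)$, $(K_t)$, $r$ and $T$.

**Theorem 4.1.** *Let $(\hat x,\hat u)$ be optimal for a problem $\mathcal Q$. Assume (1) or (2), and assume (4), (10) and (11). Then there is a multiplier with $(\lambda^0,p_T)\neq0$.*

Theorems 4.2 and 5.1 of [3] concern a case where $T=1$ and all the vertices are old; the proof below does not use (11) in that case. Here the matrices may have zero rows at every date. In contrast with [1, 9], the series $\sum_tD_xf_t^0(\hat x_t,\hat u_t)\Phi(t,s)$ may diverge.

*Proof of Theorem 4.1.* We verify (7) and (8). An old vertex $(t+1,k)$ has an old predecessor $(t,i)$. Since $p_{t+1}\ge0$, (iii) and (10) give

$$0\le p_{t+1}^k\le K_t\big(p_t^i+\lambda^0|D_xf_t^0(\hat x_t,\hat u_t)|\big).$$

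This proves (7) by induction. For (8), we may take $h$ as in Lemma 3.4.

*First step: linear inequations.* Set $w^0_t:=0$ and $y_h^0:=Q_h\mathbf 1$. For $j\ge1$, let $w^j$ be the indicator function of $I_{j-1}$, and set $y^j_h:=0$. For $t\ge h$ define

$$y^j_{t+1}:=Q_{t+1}(A_ty^j_t+w^j_t\mathbf 1).$$

For $t\ge t_j$ we have $y_t^j=Q_t\Phi(t,t_j)y^j_{t_j}$, so $y^j_t=0$ for $t\ge t_{j+1}$. Put $\sigma^j_t:=0$ for $t\ge t_{j+1}$, and define backward

$$\sigma^j_t:=K_t\big(\sigma^j_{t+1}+nK_t|y^j_t|+w^j_t\big).$$

The vectors $z^j_t:=\sigma^j_tP_t\mathbf 1-y^j_t$ vanish for $t\ge t_{j+1}$. We claim that, for all $t\ge h$,

- **(12):** $z^j_{t+1}\le A_tz^j_t-w^j_t\mathbf 1$ and $|z_t^j|\le W_j^2$.

On a young coordinate of date $t+1$, the vector $A_tP_t\mathbf 1$ vanishes and the first relation is an equality. On an old coordinate, $A_tP_t\mathbf 1$ is at least $1/K_t$, so the right side is at least $\sigma^j_t/K_t-nK_t|y^j_t|-w^j_t=\sigma^j_{t+1}$.

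For the bound, note that $\max(1,|y^j_{t+1}|)\le2nK_t\max(1,|y^j_t|)$. Hence $nK_t|y^j_t|+w^j_t\le W_j$. It follows that $\max(\sigma^j_t,W_j)\le2K_t\max(\sigma^j_{t+1},W_j)$, and so $\sigma^j_t\le W_j^2$.

*Second step: the exit.* For $0\le\varepsilon\le\varepsilon_0$ set

$$z_t:=\sum_{i\ge0}\frac{\rho_i}{2W_i^2}\,z^i_t.$$

Let $t\in I_j$. Only the terms with $i\ge j$ contribute, so $|z_t|\le\rho_j$ by (9) and (12). Summing (12) gives

$$z_{t+1}\le A_tz_t-\frac{\rho_{j+1}}{2W_{j+1}^2}\mathbf 1\le A_tz_t-K_t|z_t|^r\mathbf 1.$$

By (9) and (11), $\hat x_t+z_t\in X_t$ and $\hat x_{t+1}+z_{t+1}\le f_t(\hat x_t+z_t,\hat u_t)$. The absolute changes of the payoffs have sum at most $2W_0\varepsilon$.

The map $\Psi(\varepsilon):=\hat x_h+z_h$ is continuous, by uniform convergence. The terms with $i\ge1$ have total norm at most $\rho_1=O(\varepsilon^r)$. So $\Psi$ is an exit, and

$$\Psi'(0)=(2W_0^2)^{-1}(\sigma_h^0P_h\mathbf 1-Q_h\mathbf 1).$$

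Take the $h$-multiplier of Lemma 3.2. If $\lambda^0=0$ and $p_hP_h=0$, then (6) gives $\langle p_h,Q_h\mathbf 1\rangle\le0$. Since $p_h\ge0$, we obtain $p_h=0$. This is (8), and Lemma 3.3 applies. □

## 5. Necessity of the summability condition

We keep $r$, $(K_t)$, $(G_t)$ and the graph of Section 4.

**Theorem 5.1.** *Suppose that (4) fails. Then there are data with $X_t=\mathbb R^n$, $U_t=[-1,1]$ and $\eta=0$ which have the following properties.*

- **(a):** *The functions $f_t^0$ and the coordinates of $f_t$ are of class $C^1$, concave, and increasing in $x$.*
- **(b):** *The zero process is optimal for $\mathcal P$ and for $\mathcal Q$ under all three criteria, and it satisfies (1), (2), (10) and (11).*
- **(c):** *Every weak or strong multiplier with $p_t\ge0$ for all $t$ has $(\lambda^0,p_T)=0$. If $\tau$ is finite, such a multiplier is zero. When $n=1$, the sign of the $p_t$ is not needed.*

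Here "increasing" is meant in the wide sense. So neither concavity nor the monotonicity in $x$ used in Section 3 of [3] permits a weakening of (4).

*Proof of Theorem 5.1.* Choose $s$ for which the series in (4) diverges. Since $\tau(T)=T$, we have $s>T$. Set

$$\varphi(x):=\frac1{rn}\sum_{i=1}^n\max(-x^i,0)^r,$$

$$f_t(x,u):=K_t\big(G_tx-\varphi(x)\mathbf 1\big)+\psi_t(u)\mathbf 1,\qquad f^0_t(x,u):=\chi_tu-\varphi(x).$$

Here $\psi_{T-1}(u):=u$ and $\psi_t(u):=-u^2$ at the other dates, while $\chi_{s-1}:=1$ and $\chi_t:=0$ at the other dates.

Property (a) and conditions (1), (10), (11) are immediate, with $A_t=K_tG_t$. For (2), replace a mixture of controls by their mean when $t=T-1$, and by their quadratic mean otherwise.

*Multipliers.* The control $0$ is interior, so both forms of (iv) give $D_uH_t=0$. At $t=s-1$ this reads $\lambda^0=0$. At $t=T-1$ it reads $\langle p_T,\mathbf 1\rangle=0$, so $p_T=0$, and the earlier $p_t$ vanish by (iii).

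From $0=p_T=p_t\Phi(t,T)$ and $p_t\ge0$ we get $p_tP_t=0$ for all $t\ge T$. If $s'\ge T$ and $t=\tau(s')$ is finite, then $p_{s'}=p_tP_t\Phi(t,s')=0$. When $n=1$, none of these deductions needs a sign. This proves (c).

*Optimality.* Let $(x,u)$ be admissible for the inequation; this includes the processes of the equation. If $u_{s-1}=0$, all its payoffs are nonpositive. It therefore suffices to show that $u_{s-1}\ne0$ implies $\sum_t\varphi(x_t)=\infty$.

The deficits $d_t:=-Q_tx_t$ satisfy $d_T=0$ and, for $t\ge T$,

- **(13):** $d_{t+1}\ge Q_{t+1}A_td_t+\big(K_t\varphi(x_t)+u_t^2\big)Q_{t+1}\mathbf 1$.

Hence $d_t\ge0$ and $\varphi(x_t)\ge|d_t|^r/(rn)$.

Put $t_j:=\tau^j(s)$. These dates increase strictly as long as they are finite, since otherwise the series would be a finite sum. By (13), $d_{t_0}\ge\delta_0Q_{t_0}\mathbf 1$ with $\delta_0:=u_{s-1}^2>0$.

Suppose that $d_{t_j}\ge\delta_jQ_{t_j}\mathbf 1$ with $\delta_j>0$, and let $t_j\le t<t_{j+1}$. The matrix $Q_t\Phi(t,t_j)=Q_t\Phi(t,t_j)Q_{t_j}$ is nonzero, and its entries are nonnegative integer multiples of $K_{t_j}\cdots K_{t-1}$. So (13) gives

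$$|d_t|\ge\delta_jK_{t_j}\cdots K_{t-1}.$$

If $t_{j+1}=\infty$, then $|d_t|\to\infty$ and we are done. Otherwise (13) at the date $t_{j+1}-1$ gives $d_{t_{j+1}}\ge\delta_{j+1}Q_{t_{j+1}}\mathbf 1$, with

$$\delta_{j+1}:=\frac{\delta_j^r}{rn}\prod_{t=t_j}^{t_{j+1}-1}K_t.$$

If all the $t_j$ are finite, we obtain

$$r^{-j}\log\delta_j=\log\delta_0+\frac1r\sum_{t=s}^{t_j-1}r^{-\gamma(s,t)}\log K_t-\log(rn)\sum_{i=1}^jr^{-i}\longrightarrow+\infty.$$

Thus $\varphi(x_{t_j})\to\infty$. □

Let $\mathcal C$ be the class of the problems $\mathcal Q$, each taken with an optimal process, which satisfy (10), (11), and (1) or (2). The following theorem is our main result.

**Theorem 5.2.** *Let $r>1$, the numbers $K_t\ge2$ and the patterns $G_t$ be arbitrary.*

- **(a):** *For a given $T$, every member of $\mathcal C$ has a multiplier with $(\lambda^0,p_T)\ne0$ if and only if (4) holds.*
- **(b):** *Every member of $\mathcal C$ has a nonzero multiplier if and only if (4) holds for some $T$.*

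*Proof.* Theorems 4.1 and 5.1 give (a) and the sufficiency in (b). For the necessity in (b), by Theorem 5.1 it suffices to find a $T$ for which $\tau$ is finite.

Suppose that there is none. By König's lemma, for each $T$ there is an infinite path whose vertices are young for $T$. Put $T_1:=1$, let $\pi_k$ be such a path for $T_k$, and let $T_{k+1}>T_k$ be its first date. When $i<k$, the path $\pi_i$ passes through the date $T_k$. From then on its vertices are old for $T_k$, so it does not meet $\pi_k$. Thus $\pi_1,\dots,\pi_{n+1}$ occupy $n+1$ distinct vertices at the date $T_{n+2}$, which is impossible. □

**Corollary 5.3.** *Let $n=1$, let $K_t$ be constant, and let $G_t$ vanish exactly on an infinite set $\{s_0<s_1<\cdots\}$. If $\sum_jr^{-j}s_j<\infty$, every member of $\mathcal C$ has a multiplier with $(\lambda^0,p_1)\ne0$. Otherwise some member has only the zero multiplier.*

*Proof.* For any $T$ and all large $s$, we have $O_s=\{0\}$ and $\tau(s)=1+\min\{s_j:s_j\ge s\}$. So (4) means $\sum_jr^{-j}(s_{j+1}-s_j)<\infty$. Writing $s_j$ as a sum of increments and exchanging the summations shows that this is equivalent to $\sum_jr^{-j}s_j<\infty$. □

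**Corollary 5.4.** *Let $G_t=G$ for all $t$. In the directed graph of $G$ on $\{1,\dots,n\}$, consider the vertices which cannot be reached from a cycle, loops being counted as cycles. Let $\ell\le n$ be the greatest number of such vertices on a path. If $\ell=0$ or $\sum_tr^{-t/\ell}\log K_t<\infty$, every member of $\mathcal C$ has a multiplier with $(\lambda^0,p_1)\ne0$. Otherwise some member has only the zero multiplier.*

*Proof.* A walk with at least $n$ arcs contains a cycle, and a vertex which can be reached from a cycle ends walks of every length. So for $t\ge T+n$, the vertex $(t,i)$ is old exactly when $i$ can be reached from a cycle. Hence $\tau(s)=s+\ell$ for large $s$, whatever $T$ is, and Theorem 5.2 applies. □

## 6. Principles with a deficient surjectivity

We now drop the sign of $A_t$ and use Euclidean norms. For $t\ge T$ choose a vector subspace $E_t\subset\mathbb R^m$, possibly $\{0\}$. For $\zeta=(\xi,v)\in\mathbb R^n\times E_t$ set

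$$F_t(\zeta):=f_t(\hat x_t+\xi,\hat u_t+v)-f_t(\hat x_t,\hat u_t),$$

and define $F^0_t$ likewise from $f^0_t$. The first condition, for $t\ge T$, is the following.

- **(14):** When $|\zeta|\le1/K_t$, we have $(\hat x_t,\hat u_t)+\zeta\in X_t\times U_t$, the map $F_t$ is differentiable at $\zeta$, $\|DF_t(\zeta)-DF_t(0)\|\le K_t|\zeta|^{r-1}$, and $|F_t^0(\zeta)|\le K_t|\zeta|$.

Write $DF_t(0)\zeta=A_t\xi+B_tv$. In this section

$$O_T:=\mathbb R^n,\qquad O_{t+1}:=A_tO_t+B_tE_t,$$

and (4) refers to these subspaces. The second condition, for $t\ge T$, holds once $K_t$ is large enough.

- **(15):** $\|A_t\|\le K_t$, and the surjection $DF_t(0):O_t\times E_t\to O_{t+1}$ has a linear right inverse $R_t$ with $\|R_t\|\le K_t$.

**Theorem 6.1.** *Let $(\hat x,\hat u)$ be optimal for a problem $\mathcal P$ or $\mathcal Q$. Assume (1) or (2), and assume (4), (14) and (15). Then there is a multiplier with $(\lambda^0,p_T)\ne0$.*

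The invertibility condition of [4] gives $O_t=\mathbb R^n$ with $E_t=\{0\}$. The partial surjectivity condition of [3] is stated with the kernel of $A_t$, while its proof uses the kernel of the transpose. Read in the second way, its differential form says that $\mathrm{Im}A_t+\mathrm{Im}B_t=\mathbb R^n$ with $E_t=\mathbb R^m$, and again $O_t=\mathbb R^n$. For data of class $C^2$, both are thus cases of Theorem 6.1 in which the series in (4) vanish.

*Proof of Theorem 6.1.* Either form of (iv), together with (14), gives $|\langle p_{t+1},B_tv\rangle|\le\lambda^0K_t|v|$ on $E_t$. For $o\in O_{t+1}$ and $(\xi,v)=R_to$, we have $\xi\in O_t$ and

$$\langle p_{t+1},o\rangle=\langle p_t-\lambda^0D_xf^0_t(\hat x_t,\hat u_t),\xi\rangle+\langle p_{t+1},B_tv\rangle.$$

This proves (7) by induction. For (8), we may take $h$ as in Lemma 3.4.

*First step: linear equations.* For $j=0$, take as data $y_h=y\in O_h^\perp$ and $w=0$. For $j\ge1$, take $y_h=0$ and a sequence $w$ in $\mathbb R^n$, replaced by zero outside $I_{j-1}$. Define $y_{t+1}:=Q_{t+1}(A_ty_t+w_t)$. As in Section 4, $y_t=0$ for $t\ge t_{j+1}$. Put $(o_t,v_t):=0$ for $t\ge t_{j+1}$, and define backward

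$$(o_t,v_t):=R_t\big(o_{t+1}-P_{t+1}(A_ty_t+w_t)\big).$$

The sequence $\zeta_t=(\xi_t,v_t):=(y_t+o_t,v_t)$ solves $\xi_{t+1}=DF_t(0)\zeta_t+w_t$ and vanishes for $t\ge t_{j+1}$. It is linear in the data, and we denote it by $\Gamma_0y$ or $\Gamma_jw$. When the data have supremum norm at most 1, the estimates used for (12) give $|y_t|\le W_j$ and $|(o_t,v_t)|\le W_j^2$. Hence $|\zeta_t|\le W_j^3$.

*Second step: the exit.* For $0<\varepsilon\le\varepsilon_0$, let $Z_\varepsilon$ be the closed unit ball of the Banach space of the sequences $\zeta_t\in\mathbb R^n\times E_t$, $t\ge h$, with norm

$$\|\zeta\|_\varepsilon:=\sup_j\max_{t\in I_j}|\zeta_t|/\rho_j.$$

On $Z_\varepsilon$ define

$$\mathcal N(\zeta)_t:=F_t(\zeta_t)-DF_t(0)\zeta_t,\qquad\Theta_y(\zeta):=\Gamma_0y+\sum_{i\ge1}\Gamma_i\mathcal N(\zeta).$$

For $\zeta,\zeta'\in Z_\varepsilon$ and $t\in I_{i-1}$, (9) and (14) give

$$|\mathcal N(\zeta)_t-\mathcal N(\zeta')_t|\le K_t\rho_{i-1}^r\|\zeta-\zeta'\|_\varepsilon\le W_i^{-5}\rho_i\|\zeta-\zeta'\|_\varepsilon.$$

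Since $\mathcal N(0)=0$, the series defining $\Theta_y$ converges at each date. For $t\in I_j$,

$$|\Theta_y(\zeta)_t-\Theta_y(\zeta')_t|\le\sum_{i\ge\max(j,1)}W_i^{-2}\rho_i\,\|\zeta-\zeta'\|_\varepsilon\le\tfrac12\rho_j\|\zeta-\zeta'\|_\varepsilon.$$

Moreover $\|\Theta_y(0)\|_\varepsilon\le W_0^3|y|/\varepsilon$. So $\Theta_y$ is a contraction of $Z_\varepsilon$ into itself whenever $2W_0^3|y|\le\varepsilon\le\varepsilon_0$.

Its fixed point $\zeta(y)$ in $Z_{\varepsilon_0}$ depends continuously on $y$, and $\zeta(0)=0$. For $y\neq0$ it belongs, by uniqueness, to $Z_\varepsilon\subset Z_{\varepsilon_0}$ with $\varepsilon=2W_0^3|y|$. Consequently

$$\zeta(y)_h=(\Gamma_0y)_h+O(|y|^r),\qquad\sum_{t\ge h}|F^0_t(\zeta(y)_t)|\le4W_0^4|y|.$$

Summing the linear equations gives $\xi(y)_{t+1}=F_t(\zeta(y)_t)$. So $(\hat x,\hat u)+\zeta(y)$ obeys the dynamics from date $h$ on.

Let $e_1,\dots,e_k$ be the vectors of an orthonormal basis of $O_h^\perp$ and their opposites. Then $\Psi(\theta):=\hat x_h+\xi(\sum_i\theta^ie_i)_h$ is an exit, and $\partial_i\Psi(0)\in e_i+O_h$. If the $h$-multiplier of Lemma 3.2 has $\lambda^0=0$ and $p_hP_h=0$, then (6) gives $\langle p_h,e_i\rangle\ge0$ for all $i$, so $p_h=0$. This is (8), and Lemma 3.3 applies. □

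**Remark 6.2.** Condition (4) is sharp here too, already for $n=1$. Given any dates $T<t_0<t_1<\cdots$, let $G_t$ vanish exactly at the dates $t_j-1$, so that $\tau(t_j)=t_{j+1}$. If

$$\sum_jr^{-j}\sum_{t_j\le t<t_{j+1}}\log K_t=\infty,$$

the problem of Theorem 5.1 has only the zero multiplier, for $\mathcal P$ as for $\mathcal Q$. It satisfies (14) and (15) with $E_t=\{0\}$, and the two definitions of $O_t$ agree for it.

## 7. An autonomous polynomial problem without multipliers

The data of Section 5 depend on the date. We now let the state itself produce the rare singular dates.

**Theorem 7.1.** *There is a problem $\mathcal P$ with $X_t=\mathbb R^3$, with a fixed compact box $U$ as control set, and with polynomials $f$, $f^0$ independent of $t$, which has the following property. Some bounded process, with controls interior to $U$, is optimal under all three criteria, and its only weak multiplier is zero. With $X_t=\mathbb R^4$ one can also arrange that all the entries of all the $A_t$ lie in $[1,3]$.*

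The last assertion shows that, for equations, the positivity condition of [3] does not give a principle by itself, even for autonomous data and bounded optimal processes.

*Proof of Theorem 7.1.* Write $x=(q,y,z)$ and $u=(v,a,b,c)$. Let

$$U:=[-1,1]\times[-1,3]\times[-1,2]\times[-\tfrac12,\tfrac12],\qquad\eta:=(0,0,\tfrac14),$$

$$R:=(a-2)^2+(b-y-z)^2+(c-z)^2,\qquad S:=a^2+(y-1)^2+b^2+(c-z^2)^2,\qquad L:=RS+q^2.$$

With $N_k:=128k^2$ and $C:=\sum_{k\ge1}2^{1-k}N_k^5$, we set

$$f(x,u):=(a^2q+q^2+v^2,\ b,\ c),\qquad f^0(x,u):=v-(C+1)L.$$

The reference process has $v=0$ and $q=0$. It uses $(a,b,c)=(2,y+z,z)$ when $y<1$, and $(a,b,c)=(0,0,z^2)$ when $y=1$. Since $1/z$ is always an integer, $y$ stays in $[0,1]$ and equals $1$ infinitely often. This process is bounded, its controls are interior, and all its payoffs are zero.

*Multipliers.* The derivative of $H_t$ in $v$ gives $\lambda^0=0$. The derivatives in $b$ and $c$ then show that the last two coordinates of each $p_t$ vanish. The first one satisfies $p^1_t=\hat a_t^2p^1_{t+1}$, and $\hat a_t=0$ infinitely often. So it vanishes too.

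*Optimality.* Take any admissible process, and note that $q_t\ge0$ and $|z_t|\le1/2$ for all $t$. We first prove:

- **(16):** If $k\ge1$ and $|v_t|\ge2^{-k}$, then $L_s>N_k^{-4}$ for some $s\in J:=\{t+1,\dots,t+N_k\}$.

Suppose not, and put $N:=N_k$, $\delta:=N^{-2}$. For $s\in J$ we have $q_s<1$ and $R_sS_s\le\delta^2$. Since $R_s+S_s\ge2$, exactly one of $R_s$, $S_s$ is at most $\delta^2$. Call $s$ a *run* in the first case and a *reset* in the second. At a run,

$$q_{s+1}\ge2q_s,\qquad y_{s+1}\le y_s+|z_s|+\delta,\qquad|z_{s+1}|\le|z_s|+\delta.$$

At a reset,

$$q_{s+1}\ge q_s^2,\qquad y_s\ge1-\delta,\qquad y_{s+1}\le\delta,\qquad|z_{s+1}|\le z_s^2+\delta.$$

We have $q_{t+1}\ge4^{-k}$, and squaring is 1-Lipschitz on $[0,1/2]$. So if $s\in J$ is preceded in $J$ by exactly $j$ resets, induction on $s$ gives

$$q_s\ge2^{-k2^{j+1}},\qquad|z_s|\le2^{-2^j}+(s-t-1)\delta.$$

Each run at least doubles $q$, and $q<1$ on $J$. Hence at most $k2^{j+1}$ runs are preceded by exactly $j$ resets.

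Choose $\nu$ with $8k\le2^\nu<16k$. Since $\sum_{j\le\nu}(k2^{j+1}+1)\le k2^{\nu+3}<N$, the set $J$ contains at least $\nu+1$ resets. Between the $\nu$-th and the next there are at most $32k^2=N/4$ runs, during which $y$ goes from at most $\delta$ to at least $1-\delta$. Therefore

$$1-2\delta\le32k^2\,2^{-8k}+\tfrac N4(N+1)\delta\le\tfrac18+\tfrac12,$$

which is false. This proves (16).

When $v_t\ne0$, let $k(t)$ be the least $k\ge1$ with $|v_t|\ge2^{-k}$; then $|v_t|\le2^{1-k(t)}$. Each date lies in at most $N_k$ windows of length $N_k$. By (16), the number of dates $t\le h-N_k$ with $k(t)=k$ is thus at most $N_k^5\sum_{s\le h}L_s$. At most $N_k$ other dates $t\le h$ remain. Summing over $k$, for finite $h$ and for the whole sequence, we get

$$\sum_{t\le h}|v_t|\le C+C\sum_{s\le h}L_s,\qquad\sum_{t\ge0}|v_t|\le C\sum_{s\ge0}L_s.$$

If $\sum_sL_s=\infty$, the first inequality shows that the partial sums of the payoffs tend to $-\infty$. Otherwise the second shows that the payoff series converges to a nonpositive number. So the reference process is optimal under the three criteria.

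*Positive Jacobians.* Add a state $w$, with $w_0=0$ and $w_{t+1}=8w_t+e_t$, where $e_t\in[-1,1]$ is a new control and $\hat e_t=0$. Leave the payoff unchanged. The process remains optimal, and the derivative in $e$ shows that the new coordinate of $p_t$ vanishes. The Jacobian is now $\mathrm{diag}(\hat a_t^2,0,0,8)$.

Change the state variables by an orthogonal matrix with entries $\pm1/2$ whose last column is $\mathbf 1/2$. The entries of the Jacobian become $2\pm\hat a_t^2/4\in[1,3]$, and the only weak multiplier is still zero. □
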